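# The price of finite memory in the adaptive control of a partially observed replacement model

Claude

*Autonomous unpublished manuscript*

We consider a two-state, partially observed replacement model with unknown failure probability, under the long-run average cost. The parameter lies in a compact interval on which replacement pays and inside which the optimal cost has a corner. We show that the best randomized, time-invariant controller with $m$ memory states has worst-case excess cost of exact order $1/m$. We find the leading constant when replacement reveals the state of the discarded machine. If only the memory carried from one machine to the next is counted, and the reading at replacement is no more accurate than the others, the excess cost falls to $o(m^{-2})$ from an explicit sensor accuracy onward.

## 1. Introduction

In this work we determine how close to optimal an adaptive replacement policy can be when its memory is finite. Sernik and Marcus [14] give conditions for the average cost optimality of the non-stationary value iteration (NVI) policy in a partially observed replacement model. That policy is recursive, but it keeps a parameter estimate, a conditional probability and a time index with unbounded precision. We show that the same conclusion is impossible with finite memory, and we measure the shortfall.

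Let $V(\theta)$ be the optimal cost for failure probability $\theta$, let $C$ be the cost of a bad item, and let $R$ be the cost of replacement. Let $\mathcal E_m$ be the least worst-case excess cost, over $\theta\in[a,b]\subset(0,C/R)$, of a randomized time-invariant controller with $m$ states. If the state of a replaced machine is revealed, we prove that

$$\lim_{m\to\infty}m\,\mathcal E_m=W\sum_{a<\theta<b}\theta(1-\theta)\,[V'(\theta-)-V'(\theta+)],\qquad W\equiv\max_{x\ge0}\frac{x}{1+e^x}=0.278\ldots$$

With noisy readings only, the right side is still a lower bound and $\mathcal E_m=O(1/m)$. The sum is positive whenever $[a,b]$ is a large enough part of $(0,C/R)$. For known $\theta$ the excess cost is only $o(m^{-2})$, so the leading term is due entirely to adaptation.

The estimator in [14] is updated only at replacements, and this suggests a second question: what happens if only the estimate is limited to $m$ values? Suppose that the interval is large enough and that the reading at replacement is no more accurate than the others. Then the answer changes at the sensor accuracy $q=R/(2R-C)$. The excess cost has order $1/m$ below this value, and is $o(m^{-2})$ at or above it.

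Optimal adaptive control of this model is studied in [7] and [14], and regret bounds for partially observed models with known sensors are given in [12]. None of these works bounds the memory. Finite families of nearly optimal controls are used for adaptation in [5], and near optimality of finite-state controllers for known models is studied in [15].

The closest results concern independent observations; see the survey [3]. Hellman and Cover solved the finite-memory problem for two hypotheses [9] and treated a two-armed bandit [4]. Leighton and Rivest [10], following Samaniego [13], showed that the bias of a coin can be estimated with mean square error of order $1/m$ and no better; see [2] for deterministic machines. Combining that bound with the Lipschitz continuity of the cost gives only $O(m^{-1/2})$ here. We borrow the two-point inequality and the counter of [9], the use of the Markov chain tree theorem in [10], and Hellman's observation [8] that unbounded likelihood ratios can reduce estimation to quantization. The new steps show that distinct corners of $V$ cannot share a controller's memory, that the rest of $V$ is asymptotically free, and that filtering needs only $o(m)$ states.

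Section 2 describes the model. Section 3 constructs a finite-state estimator. The main results are in Section 4, and Section 5 lists what remains open.

## 2. The Replacement Model

A machine has state $x_t\in\{0,1\}\equiv\{\text{good},\text{bad}\}$. The action *produce* costs $Cx_t$. Under it a bad machine stays bad, and a good one turns bad with probability $\theta$. The action *replace* costs $R>C>0$, and the next state is then bad with probability $\theta$. The process starts as after a replacement.

Costs are not observed. After period $t$ a binary reading $y_{t+1}$ is received. It equals $x_t$ with probability $q\in(\frac12,1)$ after production, and with probability $q_1\in[\frac12,1]$ after replacement. The case $q_1=\frac12$ makes the latter reading uninformative, as it is taken to be for estimation in [14]. We put $\lambda\equiv q/(1-q)$. The parameter space is $\Theta=[a,b]$, with $0<a<b<C/R$.

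The *excess cost* of a policy at $\theta$ is its expected long-run average cost, defined as a limit superior, minus $V(\theta)$. We consider two classes of policies.

- An *$m$-state controller* has a memory $z_t\in\{1,\dots,m\}$. It draws the action $u_t$ from a law depending only on $z_t$, and $z_{t+1}$ from a law depending only on $(z_t,u_t,y_{t+1})$.
- A *policy with an $m$-state estimator* begins each cycle with a symbol $z\in\{1,\dots,m\}$; a cycle ends with a replacement. It draws its actions, and the next symbol, from laws depending only on $z$ and the record of the current cycle.

In both classes the initial memory has a fixed law, and there is no external clock. Let $\mathcal E_m$ and $\hat{\mathcal E}_m$ be the respective infima of the supremum over $\Theta$ of the excess cost. The first class is contained in the second, so $\hat{\mathcal E}_m\le\mathcal E_m$.

Let $L$ be the number of periods for which a new machine would stay good. Its law is $p_\theta(k)=\theta(1-\theta)^k$, $k\ge0$. A *rule* $\sigma$ is a randomized stopping time $N\ge0$ of the readings, giving the number of productions in a cycle. If $E_\theta N<\infty$, repeating the rule has average cost

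$$J_\sigma=C-\frac{S_\sigma}{M_\sigma},\qquad M_\sigma(\theta)\equiv1+E_\theta N,\quad S_\sigma(\theta)\equiv CE_\theta\min(N,L)-(R-C).\tag{1}$$

For known $\theta$ there is an optimal stationary policy [6], and it repeats one rule. Hence $g\equiv C-V=\sup_\sigma S_\sigma/M_\sigma$ on $(0,C/R)$. We write

$$\Delta_\sigma\equiv J_\sigma-V,\qquad G_\sigma\equiv gM_\sigma-S_\sigma=M_\sigma\Delta_\sigma\ge\Delta_\sigma\ge0 .$$

REMARK 2.1 We use the transition matrices displayed in [14]. For them $S_\sigma=C/\theta-R-CE_\theta(L-N)^+$, so replacement pays exactly when $\theta<C/R$. The bound $C/(R-C)$ quoted in [14] corresponds to a machine whose first period is surely good.

Let $\rho$ be the conditional probability that the current state is bad, and $\xi$ its log-odds. After a production with reading $y$, $\xi$ becomes

$$F_y(\xi)=\log\frac{e^\xi\lambda^{2y-1}+\theta}{1-\theta}.\tag{2}$$

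These maps are increasing and 1-Lipschitz, they keep $\rho\ge\theta$, and $F_1(\xi)>\xi+\log\lambda$.

Minimizing $G_\sigma(\theta)$ is an optimal stopping problem with running cost $g-C(1-\rho)$. Let $d_\theta(\rho)$ be its least expected total running cost from $\rho$ when at least one step must be taken. This function is concave, and

$$g-C(1-\rho)/\theta\le d_\theta(\rho)\le g-C(1-\rho).\tag{3}$$

Since $d_\theta(\theta)=-(g+R-C)<0$ and $d_\theta(1)=g>0$, it has a single zero $\rho^*(\theta)\in(\theta,1)$. Stopping as soon as $\rho\ge\rho^*(\theta)$ is optimal from every initial $\rho$. We denote this control-limit rule, started from $\rho=\theta$, by $\sigma_\theta$.

Fix a compact interval $\Theta'\subset(0,C/R)$ with $\Theta$ in its interior. A large constant $N$ shows that $g_0\equiv\inf_{\Theta'}g>0$. By (2) there is an $r$ such that $C(1-\rho)/\theta\le g_0/2$ after $r$ consecutive readings 1, for all $\theta\in\Theta'$. Let $\bar N$ be the time at which such a run is first completed. Call a rule *tame* if $N\le\bar N$. By (3), $\sigma_\theta$ is tame.

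Below, $K$ denotes positive constants that may change from line to line. They do not depend on the rule or on $m$. Given $L$, the readings are independent, and each is 1 with probability at least $1-q$. So there is a $\beta<1$ with

$$P(\bar N\ge n\mid L=k)\le K\beta^n,\qquad|\partial_\theta^ip_\theta(k)|\le K\beta^k\quad(i\le2,\ \theta\in\Theta').\tag{4}$$

For tame rules, therefore, $M_\sigma,S_\sigma,J_\sigma$ and their first two derivatives are bounded by $K$ on $\Theta'$. It follows that $V$ is Lipschitz and $V-K\theta^2$ is concave. In the same way $d_\theta(\rho)$ is jointly continuous for $\rho\ge\theta$. The numbers

$$w(\theta)\equiv V'(\theta-)-V'(\theta+)\ge0$$

have a finite sum over $(a,b)$. We call $\theta$ a *corner* if $w(\theta)>0$.

Finally, let $\bar\sigma$ be the tame rule $\min(N,\bar N)$. At time $\bar N$ the expected number of remaining good periods is $(1-\rho)/\theta$, so

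$$S_\sigma-S_{\bar\sigma}\le\tfrac12g_0P_\theta(N>\bar N)\le\tfrac12g_0(M_\sigma-M_{\bar\sigma}).\tag{5}$$

## 3. A Finite-State Estimation Algorithm

A *coin* is a cycle of fixed length whose readings are classified as head, tail or blank. Put $\phi(\theta)\equiv\log[P_\theta(\text{head})/P_\theta(\text{tail})]$ and $\pi_c(\theta)\equiv1-c+(2c-1)\theta$. We use three coins.

**(A)** Replace at once, and call a reading 1 a head and a reading 0 a tail. This needs $q_1>\frac12$. Here $\phi'=(2c-1)/[\pi_c(1-\pi_c)]$ with $c=q_1$.

**(B)** Produce once, classify that reading in the same way, and replace. The same formula holds with $c=q$.

**(C$_n$)** Produce $n$ times and replace. All ones is a head, all zeros is a tail, and anything else is blank.

To evaluate the last coin, put $\alpha=1-\theta$. If $f(\theta)=\sum_kp_\theta(k)f_k$ with $f_k\ge0$, then

$$f'/f=1/\theta-\bar k_f/\alpha,\tag{6}$$

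where $\bar k_f$ is the mean of the law proportional to $\alpha^kf_k$. For heads and tails of (C$_n$) these laws are proportional to $\alpha^k\lambda^{-\min(k,n)}$ and $\alpha^k\lambda^{\min(k,n)}$. By likelihood ratio ordering, $\phi'$ is positive and increases with $n$ to

$$\ell(\theta)\equiv\begin{cases}\dfrac{\lambda}{1-\lambda\alpha}-\dfrac1{\lambda-\alpha},&\lambda\alpha<1,\\[2mm]\infty,&\lambda\alpha\ge1.\end{cases}\tag{7}$$

If $\lambda\alpha\ge1$ throughout $\Theta$, the divergence is uniform, because the mean for tails is at least $n/2$.

A *ladder* with thresholds $t_1\le\dots\le t_k$ in $\Theta$ has levels $0,\dots,k$ and is driven by repeated tosses of a coin. A head moves it from $j-1$ to $j$ with probability $\min(1,e^{-\phi(t_j)})$. A tail moves it from $j$ to $j-1$ with probability $\min(1,e^{\phi(t_j)})$. By detailed balance, the stationary probability of level $i$ is proportional to

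$$\exp\sum_{j\le i}\big(\phi(\theta)-\phi(t_j)\big).\tag{8}$$

Each level takes one controller state with coin (A), two with coin (B), and one estimator symbol with any coin.

We attach finitely many *outputs* to levels. At the end of each toss, each output attached to the level is emitted with a small probability $\zeta$, and the ladder then halts. If the ladder were restarted after each emission, it would be an $O(\zeta)$ perturbation of an irreducible chain. Hence, as $\zeta\to0$, the output probabilities become proportional to (8), uniformly on $\Theta$. Since $\zeta$ does not affect the number of states, we work with this limiting law.

For example, take $k$ thresholds equal to $\tau$, with the outputs "below" at level 0 and "above" at level $k$. This is a version of the test in [9]. Its error probability at $\theta\ne\tau$ is

$$\big(1+\exp(k|\phi(\theta)-\phi(\tau)|)\big)^{-1}.\tag{9}$$

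The next estimator weights its outputs exponentially in their loss, as in [11]. For a finite measure $\nu$ on $\Theta$ put

$$B(s,\theta)\equiv\int_{[s,\theta]}|\theta-t|\,\nu(dt),$$

where $[s,\theta]$ is the closed interval between the two points, in either order.

LEMMA 3.1 *Let $I\subset\Theta$ be an open interval and $\epsilon>0$. There are points $s_1<\dots<s_h$ in $I$, with $h\le2+2\sqrt{|I|\nu(I)/\epsilon}$, such that $\min_iB(s_i,\theta)<\epsilon$ on $\bar I$. There is also a ladder with at most $1+\nu(I)/\epsilon$ levels whose output $s\in\{s_i\}$ is stochastically increasing in $\theta\in\Theta$ and satisfies $E_\theta B(s,\theta)\le K\epsilon$ on $\bar I$. Here $K$ depends only on the coin and $\Theta$.*

PROOF. The sets $\{\theta\in\bar I:B(s,\theta)<\epsilon\}$, with $s\in I$ not an atom of $\nu$, are relatively open intervals covering $\bar I$. Let $s_1<\dots<s_h$ index a minimal finite subcover. Then no point lies in three of its intervals. Since $B(s,\theta)$ grows as $s$ moves away from $\theta$, this forces $B(s_{i\pm2},s_i)\ge\epsilon$. In particular $(s_{i+2}-s_i)\nu([s_i,s_{i+2}])\ge\epsilon$, and the Cauchy–Schwarz inequality gives the bound on $h$.

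It also follows that $B(s_{i+2},\theta)\ge B(s_i,\theta)+\epsilon$ for $\theta\le s_i$, and symmetrically on the other side. So each interval $[k\epsilon,(k+1)\epsilon)$ contains at most four of the numbers $B(s_i,\theta)$.

Take as thresholds the quantiles of $\nu|_I$ at the masses $j\epsilon\in(0,\nu(I))$. Every subinterval $U$ of $I$ contains $\nu(U)/\epsilon$ thresholds, up to an error of one. Attach $s_i$ to the level $\#\{j:t_j\le s_i\}$. By (8), the output has a monotone likelihood ratio in $\theta$, and

$$P_\theta(s=s_i)\propto\exp\Big(-\sum|\phi(\theta)-\phi(t_j)|\Big),$$

the sum being over the thresholds between $\theta$ and $s_i$.

For $\theta\in\bar I$, the corresponding sum of $|\theta-t_j|$ differs from $B(s_i,\theta)/\epsilon$ by at most one. Since $1/K\le\phi'\le K$ and some $B(s_i,\theta)$ is below $\epsilon$, we get $P_\theta(s=s_i)\le K\exp(-B(s_i,\theta)/(K\epsilon))$. Hence $E_\theta B(s,\theta)\le K\epsilon\sum_k(k+1)e^{-k/K}$. ■

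## 4. Finite-Memory Adaptive Policies

We first construct the policies (Lemmas 4.1–4.3). Next we prepare the lower bounds (Lemma 4.4) and show that corners exist (Lemma 4.5). The main results follow.

The first lemma says that, once finitely many points are removed, the loss from a wrong estimate is governed by a measure of arbitrarily small mass.

LEMMA 4.1 *For each $\eta\in(0,1)$ there are a finite set $\mathcal T\subset\Theta$ containing $a,b$, and a measure $\nu$ with $\nu(\Theta)\le\eta$ that dominates a positive multiple of Lebesgue measure, with the following property. For every component $I$ of $\Theta\setminus\mathcal T$,*

$$\Delta_{\sigma_s}(\theta)\le B(s,\theta),\qquad s\in I,\ \theta\in\bar I .$$

PROOF. Let $\mathcal V$ be the set of binary words without $r$ consecutive ones. We identify a word with the event that the readings begin with it. Put $c_v=\sum_k\beta^kP(v\mid L=k)$. By (4), $\sum_{v\in\mathcal V}c_v<\infty$.

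For $v\in\mathcal V$ of length $n$, and a deterministic tame rule that reaches $v$, put

$$H=E_\theta\Big[1_v\sum_{j=n+1}^N\big(g(\theta)-C1_{\{j\le L\}}\big)\Big]=gM_v-S_v .$$

By (4), $M_v$, $S_v$ and their first two derivatives are bounded on $\Theta'$ by $K_1c_v$, for a constant $K_1$. Therefore

$$H-K_1c_vg=(K_1c_v-M_v)(V-C)-S_v$$

has Lipschitz constant at most $Kc_v$, and its second distributional derivative is at most $Kc_v$. Both properties pass to infima over rules.

Let $D_v$ be the infimum of $H$ over the rules that continue at $v$, and let $U_v=\min(0,D_v)$. Put $U_v=0$ for $v\notin\mathcal V$. Then $D_v''$ and $U_v''$ are measures of total variation at most $Kc_v$ on the interior of $\Theta'$. So the countable family of nonnegative functions $\Phi=D_v-U_v$ and $\Phi=-U_v$, $v\in\mathcal V$, satisfies

$$\sum_\Phi|\Phi''|(\Theta)<\infty.\tag{10}$$

By dynamic programming, $D_v$ is the one-step cost at $v$ plus $U_{v0}+U_{v1}$. Telescope this identity and use $\inf_\sigma G_\sigma=0$. We find that $G_{\sigma_s}$ is the sum of $D_v-U_v$ over the words where $\sigma_s$ continues, plus the sum of $-U_v$ over the words where it stops.

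Every term $\Phi$ of this sum vanishes at $s$, since $G_{\sigma_s}(s)=0$. Hence $\Phi'(s-)\le0\le\Phi'(s+)$, and Taylor's formula gives

$$\Delta_{\sigma_s}(\theta)\le\sum_{\Phi:\ \Phi(s)=0}\ \int_{[s,\theta]}|\theta-t|\,|\Phi''|(dt).\tag{11}$$

On the compact set $Z_\Phi=\{\theta\in\Theta:\Phi(\theta)=0\}$ the measure $|\Phi''|$ is purely atomic. Indeed, at a point of $Z_\Phi$ that is not an atom, $\Phi'$ is continuous and zero. Near such a point $\Phi'$ agrees with its truncation to $[-\epsilon,\epsilon]$. By the coarea formula [1, Theorem 3.40], the variation of this truncation is $\int_{-\epsilon}^{\epsilon}\operatorname{Per}\{\Phi'>t\}\,dt$, which tends to zero with $\epsilon$.

By (10), all but finitely many $\Phi$ have combined mass at most $\eta/3$. For each remaining $\Phi$ choose a neighbourhood $O_\Phi$ of $Z_\Phi$ in $\Theta$, and choose a finite set $\mathcal T\ni a,b$, so that $\sum|\Phi''|(O_\Phi\setminus\mathcal T)\le\eta/3$. Enlarge $\mathcal T$ until every component that meets one of these $Z_\Phi$ lies in $O_\Phi$.

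Let $\nu$ be the sum of these restricted measures, of all the other $|\Phi''|$, and of $\eta/3$ times Lebesgue measure. The claim follows from (11), because an atom at $\theta$ has zero weight there. ■

The next lemma compresses the filter while keeping both the cost and its slope accurate.

LEMMA 4.2 *There is a $\gamma\in(0,1)$ with the following property. For all $s\in\Theta$ and $\kappa\in(0,1)$, some controller with at most $K\kappa^{-\gamma}$ states repeats a rule $\tilde\sigma$ for which*

$$J_{\tilde\sigma}(\theta)\le J_{\sigma_s}(\theta)+K\kappa(\kappa+|\theta-s|),\qquad\theta\in\Theta .$$

PROOF. Use the maps (2) with parameter $s$. Let $\xi_0$ and $\xi^*$ be the log-odds of $s$ and $\rho^*(s)$. Both are bounded uniformly in $s$. For $\xi\ge\xi_0$ let $N^\xi\le\bar N$ be the control-limit rule started from $\xi$. It is pathwise nonincreasing in $\xi$, so

$$\psi(\xi)\equiv\sum_k\beta^kE[N^\xi\mid L=k]$$

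is nonincreasing and bounded by $K$.

Put $\kappa_n=\kappa\beta^{-n/3}$, and let $n_1$ be the first $n$ with $\kappa_n\ge1$. The controller stores the number $n$ of readings in the cycle and a value in a finite set $X_n$, with $X_0=\{\xi_0\}$. On the $n$th reading it applies $F_y$ to the stored value. It stops if the result is at least $\xi^*$ or if $n=n_1$. The other possible results $\xi$ are grouped according to $\lfloor(\xi-\psi(\xi))/\kappa_n\rfloor$, and each is rounded to the largest member $\xi'$ of its group. This defines $X_n$, and

$$0\le\xi'-\xi\le\kappa_n,\qquad0\le\psi(\xi)-\psi(\xi')\le\kappa_n.\tag{12}$$

Choose $\gamma<1$ with $2^{1-\gamma}\beta^{\gamma/3}<1$. Including one state for replacement, the number of states is at most

$$1+\sum_{n<n_1}\min(2^n,K/\kappa_n)\le1+\sum_n2^{n(1-\gamma)}(K/\kappa_n)^\gamma\le K\kappa^{-\gamma}.$$

We pass from $\sigma_s$ to $\tilde\sigma$ by introducing the roundings in the order $n=1,2,\dots$. All intermediate rules are tame. The $n$th change replaces a continuation $N^\xi$ by $N^{\xi'}$ after each surviving word $v$ of length $n$. Put $\delta_v(j)=E[N^\xi-N^{\xi'}\mid L=j]\ge0$. By (12), $\sum_j\beta^j\delta_v(j)\le\kappa_n$. The changes in $M$, $S$ and their first derivatives are thus at most

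$$K\sum_k\beta^k\sum_vP(v\mid L=k)\,\delta_v\big((k-n)^+\big)\le K\beta^n\kappa_n.\tag{13}$$

Here we used (4) and the fact that $P(v\mid L=k)$ is constant for $k\ge n$.

At $\theta=s$ the change in $G$ is $\sum_vP_s(v)A_v(\rho_v)$. Here $\rho_v$ is the true conditional probability after $v$, and $A_v(\rho)$ is the expected running cost of $N^{\xi'}$ minus that of $N^\xi$, both from $\rho$. The function $A_v$ is affine, and by (12) it is bounded by $K\kappa_n$ on $[0,1]$. It is nonpositive at the point with log-odds $\xi'$, where $N^{\xi'}$ is optimal.

Since the maps (2) are 1-Lipschitz, that point is within $\kappa_1+\dots+\kappa_n\le K\kappa_n$ of $\rho_v$. So $G(s)$ increases by at most $K\beta^n\kappa_n^2$.

The forced stop changes all these quantities by at most $K\beta^{n_1}\le K\kappa^3$. Summing over $n$, we find that $J_{\tilde\sigma}-J_{\sigma_s}$ is at most $K\kappa^2$ at $s$. By (13), its derivative is bounded by $K\kappa$. ■

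REMARK 4.1 Taking $\theta=s$ shows that, when the parameter is known, $m$ states give excess cost $O(m^{-2/\gamma})=o(m^{-2})$.

LEMMA 4.3 *Fix a coin and $\eta\in(0,1)$. For all large $n$ there is a policy with excess cost at most $(W+K\sqrt\eta)/n$ on $\Theta$, of the following form. It first runs ladders with a total of at most*

$$n\Big(\sum_{a<\theta<b}\frac{w(\theta)}{\phi'(\theta)}+K\sqrt\eta\Big)$$

*levels. It then passes forever to one of a family of controllers with $o(n)$ states in all. Here $K$ does not depend on $\eta$.*

PROOF. Take $\mathcal T$ and $\nu$ from Lemma 4.1. For $\tau\in\mathcal T\cap(a,b)$ put $w_\tau=w(\tau)+\eta/|\mathcal T|$. The policy has three stages.

1. Run the tests (9) at these points in increasing order, with $k=\lceil nw_\tau/\phi'(\tau)\rceil$, until one answers "below" or none is left. This selects a component $I$.
2. Run the ladder of Lemma 3.1 for $I$, with $\epsilon=\sqrt\eta/n$. Let $s$ be its output.
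3. Pass to the controller of Lemma 4.2 for $s$, with $\kappa=n^{-1/(1+\gamma)}$.

The second-stage ladders have $\sqrt\eta\,n+O(1)$ levels at most, so the total is as stated. There are $O(\sqrt n)$ possible outputs. Each needs $K\kappa^{-\gamma}=o(\sqrt n)$ states, which gives $o(n)$ in all.

The first two stages end with probability one, so the excess cost is the expected excess cost of the final rule. The estimates below are uniform in $\theta$ for fixed $\eta$.

Let $\bar\theta$ be the point of $\bar I$ nearest to $\theta$. By the stochastic monotonicity in Lemma 3.1,

$$E_\theta[B(s,\bar\theta)\mid I]\le K\epsilon,\qquad E_\theta\big[\,|s-\bar\theta|\;\big|\;I\big]=O(n^{-1/2}).\tag{14}$$

The second bound follows from the first because $\nu$ dominates a multiple of Lebesgue measure.

If $\bar\theta\ne\theta$, the test at $\tau=\bar\theta$ has erred. By (9), errors with $|\theta-\tau|>n^{-1/2}$ have probability $o(1/n)$. For large $n$ at most one other $\tau$ remains. Suppose that $\theta>\tau$; the other case is symmetric.

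Since $\Delta_{\sigma_s}$ has a minimum at $s$, we have $J'_{\sigma_s}(s)\le V'(s-)$. Also $V'(s-)\to V'(\tau-)$ as $s\uparrow\tau$. Therefore

$$\Delta_{\sigma_s}(\theta)\le\Delta_{\sigma_s}(\tau)+(\theta-\tau)\big(w(\tau)+o(1)\big),$$

where the $o(1)$ term is bounded and vanishes as $s,\theta\to\tau$. Lemma 4.1, (9) and (14) now give, with $x=nw_\tau|\theta-\tau|$,

$$nE_\theta\Delta_{\sigma_s}(\theta)\le K\sqrt\eta+\frac{(1+o(1))\,x}{1+e^{(1-o(1))x}}+o(1)\le K\sqrt\eta+W+o(1).$$

If no such $\tau$ exists, the fraction is absent. Finally, the third stage adds at most $K\kappa(\kappa+E_\theta|s-\theta|)$. This is $o(1/n)$ because $\kappa=o(n^{-1/2})$. ■

We turn to lower bounds. For given $m$, they will be proved at a finite set of parameter values that does not depend on the policy. We may therefore assume that the policy *restarts*: in every period, with a small probability $\zeta>0$, it replaces the machine and redraws its initial memory.

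Indeed, this modification preserves both classes. If $c_t$ are the original costs, the new average cost is $\zeta R+\zeta\sum_t(1-\zeta)^{t+1}E_\theta c_t$. By the inequality between Abel and Cesàro means, its limit superior as $\zeta\to0$ is at most the original average cost.

For a restarting policy, the memory at the start of a cycle is a Markov chain with one recurrent class. Let $\mu_\theta$ be its stationary law, and $\sigma^z$ the rule followed from $z$. Each such rule has finite mean. By the renewal reward theorem, the excess cost $e(\theta)$ satisfies

$$\sum_z\mu_\theta(z)\big[S_{\sigma^z}-(g-e)M_{\sigma^z}\big]=0.$$

If $e(\theta)\le g_0/2$, then by (5) the left side does not decrease when every rule is truncated at $\bar N$. Hence

$$e(\theta)\ge\sum_z\omega_\theta(z)\,\Delta_{\bar\sigma^z}(\theta),\qquad\omega_\theta(z)\propto\mu_\theta(z)M_{\bar\sigma^z}(\theta),\tag{15}$$

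where $\omega_\theta$ is a probability law. If $e(\theta)>g_0/2$ at a test point, the lower bounds hold trivially.

We shall compute $\mu_\theta$ by the Markov chain tree theorem (see [10]). It states that, in a finite chain with one recurrent class, the stationary probability of a state is proportional to the total weight of the spanning trees directed towards it. The weight of a tree is the product of its transition probabilities.

LEMMA 4.4 *Let $\theta_\pm=\theta\pm\delta\in\Theta$. Let $\omega_\pm$ be probability laws on a finite set indexing tame rules. Suppose that a set $A$ has $\omega_\pm(A)\ge1-\epsilon$, and that on $A$ the function $\log(\omega_+/\omega_-)$ stays in an interval of length $2x$. Then*

$$\max_\pm\sum_i\omega_\pm(i)\Delta_i(\theta_\pm)\ge(1-\epsilon)\,\frac{w(\theta)\delta-K\delta^2}{1+e^x}.$$

PROOF. We have $J_i(\theta_+)+J_i(\theta_-)\ge2V(\theta)-K\delta^2$ and $V(\theta_\pm)\le V(\theta)\pm\delta V'(\theta\pm)+K\delta^2$. Thus

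$$\Delta_i(\theta_+)+\Delta_i(\theta_-)\ge w(\theta)\delta-K\delta^2.$$

It remains to show that $\sum_i\min(\omega_+,\omega_-)\ge2(1-\epsilon)/(1+e^x)$, which is the argument of [9].

Let $P_\pm$ be the laws conditioned on $A$, and put $e_1=P_+\{P_+\le P_-\}$ and $e_2=P_-\{P_+>P_-\}$. Then $t\equiv e_1+e_2=\sum\min(P_+,P_-)$, and $(1-e_1)(1-e_2)\le e^{2x}e_1e_2$. Hence $1-t\le(e^{2x}-1)t^2/4$, that is, $t\ge2/(1+e^x)$. ■

LEMMA 4.5 *For all $0<C<R$ and $q\in(\frac12,1)$, the corners of $V$ in $(0,C/R)$ accumulate at $C/R$.*

PROOF. In this proof $\theta$ is close to $C/R$, and $K$ depends only on $C,R,q$. Put $\epsilon=C/\theta-R$. By Remark 2.1, $g\le\epsilon$. A constant $N$ of order $\log(1/\epsilon)$ shows that $g\ge\epsilon^2$.

Let $\rho_n(\theta)$ be the conditional probability after $n$ initial ones. By (3), $d_\theta(\rho_n(\theta))$ is positive for fixed $\theta$ and large $n$. It is negative for fixed $n$ and $\theta$ close enough to $C/R$. So there are pairs $(\theta,n)$, with $\theta$ arbitrarily close to $C/R$, for which $\rho_n(\theta)=\rho^*(\theta)$. At such a pair, (2) and (3) give $\epsilon^2\le K\lambda^{-n}$, so $n\le K\log(1/\epsilon)$.

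The rule $\sigma_\theta$ stops after exactly $n$ initial ones. The rule that continues once more at that word, and then obeys the control limit, is also optimal. Keep both rules fixed, and let $(M,S)$ and $(M+\tilde M,S+\tilde S)$ be their functions in (1).

Suppose that $\theta$ is not a corner. Both functions $G$ are nonnegative and vanish at $\theta$, so their derivatives vanish there. Hence

$$\frac{S'}S-\frac{M'}M=\frac{g'}g=\frac{\tilde S'}{\tilde S}-\frac{\tilde M'}{\tilde M}.$$

By (6), it follows that $S'/S\ge-K(\bar k_M+\bar k_{\tilde S})$.

The coefficients $f_k=1+E[N\mid L=k]$ of $M$ satisfy $f_k\le k+f_0$, because $\rho\ge\theta$ after $k$ readings and the maps (2) are increasing. Also $M\ge\theta f_0$ and $f_0\ge1$, so $\bar k_M\le K$. The coefficients of $\tilde S$ vanish for $k\le n$. For $k>n$ they lie between $C(1-q)^n$ and $C(1-q)^n(k-n)$. So $\bar k_{\tilde S}\le n+K$, and

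$$S'/S\ge-K\log(1/\epsilon).\tag{16}$$

On the other hand, $0<S=\epsilon-C\sum_kp_\theta(k)h_k$ with $0\le h_k\le k$. By the Cauchy–Schwarz inequality, the derivative of the last sum has absolute value at most $K\sum_kp_\theta(k)(1+k)h_k\le K\sqrt\epsilon$. Thus $S'\le-C/\theta^2+K\sqrt\epsilon\le-C$, and $S'/S\le-C/\epsilon$. For small $\epsilon$ this contradicts (16). ■

The main results can now be given. For $c\in(\frac12,1]$ put

$$\Gamma(c)\equiv W\sum_{a<\theta<b}w(\theta)\,\frac{\pi_c(\theta)(1-\pi_c(\theta))}{2c-1},$$

and let $\Gamma(\frac12)\equiv\infty$.

THEOREM 4.1 *For the model of Section 2, with $\Theta=[a,b]\subset(0,C/R)$,*

$$\Gamma(1)\le\liminf_{m\to\infty}m\,\mathcal E_m\le\limsup_{m\to\infty}m\,\mathcal E_m\le\min\{2\Gamma(q),\Gamma(q_1)\}.$$

*In particular, if $q_1=1$, then $m\,\mathcal E_m\to W\sum_{a<\theta<b}\theta(1-\theta)w(\theta)$ for every $q\in(\frac12,1)$.*

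PROOF. The upper bounds follow from Lemma 4.3 with coins (B) and (A), on letting $\eta\to0$.

For the lower bound, take a restarting $m$-state controller. Call the machine *sound* at the start of a period if, in the previous period, it was good or was replaced. This flag and the memory form a Markov chain with $2m$ states and one recurrent class. Transitions from the $m$ sound states have probabilities $\theta A_1+(1-\theta)A_0$, with constants $A_0,A_1\ge0$. The other transitions do not depend on $\theta$. The same holds for the joint probabilities of an action and a transition.

A spanning tree has $m-1$ edges leaving sound states if its root is sound, and $m$ otherwise. Multiply its weight by the probability of replacing at the root and moving to memory $z$. In either case the result is homogeneous of degree $m$ in $(\theta,1-\theta)$. By the tree theorem, $\mu_\theta(z)$ is therefore the marginal of a law

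$$\mu_\theta(z,j)\propto c_{z,j}\Big(\frac\theta{1-\theta}\Big)^j,\qquad0\le j\le m,\quad c_{z,j}\ge0.\tag{17}$$

We show that different corners must use almost disjoint ranges of $j$. Fix corners $\theta_1<\dots<\theta_h$ in $(a,b)$; constants may now depend on them. For $1\le i<h$, let $j_i$ be the smallest median of $j$ under (17) at the parameter $(\theta_i+\theta_{i+1})/2$. Put $j_0=0$ and $j_h=m$. By likelihood ratio ordering, the $j_i$ are nondecreasing. Let $x_*$ be the maximizer in the definition of $W$, and set

$$m_i=j_i-j_{i-1}+2\sqrt m,\qquad\delta_i=x_*\theta_i(1-\theta_i)/m_i .$$

For given $m$ there are only finitely many possible test points $\theta_i\pm\delta_i$, and $\delta_i\le K/\sqrt m$.

Compare (17) at $\theta=\theta_i\pm\delta_i$ with (17) at the next midpoint, where $\{j\le j_i\}$ has probability at least $\frac12$. For large $m$,

$$\mu_\theta\{j>j_i+\sqrt m\}\le\frac{\mu_\theta\{j>j_i+\sqrt m\}}{\mu_\theta\{j\le j_i\}}\le e^{-\sqrt m/K}.$$

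The event $\{j<j_{i-1}-\sqrt m\}$ is bounded in the same way. For $i=h$ and $i=1$, respectively, these events are empty.

Extend $\omega_\theta$ in (15) to pairs $(z,j)$ by weighting (17) with $M_{\bar\sigma^z}(\theta)$. These weights lie in $[1,K]$ and are uniformly Lipschitz. Let $A$ be the set of pairs in the support with $j_{i-1}-\sqrt m\le j\le j_i+\sqrt m$. It has probability $1-o(1)$ at both test points. On $A$, their log-likelihood ratio stays in an interval of length

$$m_i\,\frac{2\delta_i(1+o(1))}{\theta_i(1-\theta_i)}+K\delta_i=2x_*+o(1).$$

Let $\bar e$ be the largest excess cost at the test points. Lemma 4.4 and (15) give

$$m_i\,\bar e\ge(W-o(1))\,\theta_i(1-\theta_i)\,w(\theta_i),$$

uniformly over controllers. Sum over $i$, using $\sum_im_i=m+2h\sqrt m$. Let $m\to\infty$, and then let the chosen corners exhaust all corners in $(a,b)$. ■

THEOREM 4.2 *For the same model, assume that $q_1\le q$, and let $\ell$ be given by (7), with $w/\infty=0$. Then*

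$$W\sup_{a<\theta<b}\frac{w(\theta)}{\ell(\theta)}\le\liminf_{m\to\infty}m\,\hat{\mathcal E}_m\le\limsup_{m\to\infty}m\,\hat{\mathcal E}_m\le W\sum_{a<\theta<b}\frac{w(\theta)}{\ell(\theta)}.$$

*The two bounds agree if at most one corner in $(a,b)$ exceeds $2-1/q$. If $b\le2-1/q$, then $\hat{\mathcal E}_m=o(m^{-2})$.*

PROOF. Note that $\ell(\theta)<\infty$ exactly when $\theta>2-1/q$. The upper bound follows from Lemma 4.3 with the coins (C$_n$) and dominated convergence.

For the lower bound, fix a corner $\theta$ with $\ell(\theta)<\infty$ and a restarting policy. Each transition probability between symbols has the form $f=\sum_kp_\theta(k)f_k$. Changing $L$ from $k$ to $k+1$ changes the law of only one reading. Since $q_1\le q$, a nonzero $f$ therefore has $f_{k+1}/f_k\in[1/\lambda,\lambda]$.

It follows that $\bar k_f$ lies between the means of the geometric laws with ratios $\alpha/\lambda$ and $\alpha\lambda$. By (6), all the functions $f'/f$ lie in one interval of length $\ell$, at every parameter near $\theta$.

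Take $\delta=x_*/(m\ell(\theta))$. A spanning tree on the symbols has $m-1$ edges. So $\log(\omega_{\theta+\delta}/\omega_{\theta-\delta})$ stays, on the common support, in an interval of length

$$(m-1)\int_{\theta-\delta}^{\theta+\delta}\ell(t)\,dt+K\delta=2x_*+o(1).$$

Lemma 4.4 and (15) give the lower bound.

Now let $b\le2-1/q$. Apply Lemma 4.1, and then the covering in Lemma 3.1 on each component. By the Cauchy–Schwarz inequality, $\Theta$ splits into at most $2|\mathcal T|+2\sqrt{\eta/\epsilon}$ intervals, on each of which one tame rule has $\Delta\le\epsilon$. For $\epsilon=4\eta/(m-2|\mathcal T|)^2$ there are at most $m$ intervals.

Use one symbol for each interval, and regard the dividing points as the thresholds of a ladder. With probability $1-\zeta$, a cycle follows the rule of the current interval and keeps the symbol. With probability $\zeta$, it tosses (C$_n$) and makes a ladder step. The stationary law is (8).

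As $n\to\infty$, $\phi'\to\infty$ uniformly. This law therefore concentrates, uniformly in $\theta$, on intervals at vanishing distance from $\theta$. The functions $\Delta$ are uniformly Lipschitz, and tame rules have $1\le M\le K$. Letting $\zeta\to0$ and then $n\to\infty$ gives $\hat{\mathcal E}_m\le\epsilon$. Hence $\limsup m^2\hat{\mathcal E}_m\le4\eta$, and $\eta$ is arbitrary. ■

COROLLARY 4.1 *Fix $0<C<R$ and $q\in(\frac12,1)$, and let $\Theta=[\delta,C/R-\delta]$ with $\delta>0$ small enough. Then $\mathcal E_m$ has exact order $1/m$, and no finite-state controller is optimal throughout $\Theta$. If $q_1\le q$, then $\hat{\mathcal E}_m$ has exact order $1/m$ when $q<R/(2R-C)$, and is $o(m^{-2})$ when $q\ge R/(2R-C)$.*

PROOF. The inequality $q<R/(2R-C)$ is equivalent to $2-1/q<C/R$. Apply Lemma 4.5 and the two theorems. ■

EXAMPLE 4.1 Take $C=12$, $R=13$ and $q=3/5$, and let $\Theta$ be a small interval around $3/4$. At $\theta=3/4$, the quantity $C(1-\rho)$ is 3 initially, 1 after a reading 0, and $6/11$ after a reading 1. It is at most $9/25$ after two or more readings.

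Two rules have $S/M=1$ at this point: produce once, or produce a second time exactly when the first reading is 0. The signs of the running cost $1-C(1-\rho)$ show that one of them is optimal at each nearby $\theta$. With $\alpha=1-\theta$,

$$g=\max\Big\{\frac{12\alpha-1}2,\ \frac{36\alpha^2+60\alpha-5}{12+\alpha}\Big\}.$$

There is one corner, with $w=44/7-6=2/7$ and $\ell=8/5$. Thus $m\hat{\mathcal E}_m\to5W/28$ if $q_1\le q$, and $m\mathcal E_m\to3W/56$ if $q_1=1$.

## 5. Conclusions

On a sufficiently large parameter interval, the optimality obtained in [14] cannot be kept by any finite-state controller. The unavoidable loss has order $1/m$ and comes from the corners of the optimal cost. When only the estimator's memory is limited and $q_1\le q$, that loss disappears, to this order, once $q\ge R/(2R-C)$.

We have not determined the leading constant of $\mathcal E_m$ for $q_1<1$, nor that of $\hat{\mathcal E}_m$ when several corners exceed $2-1/q$. The lower bounds cover deterministic policies, but the matching constructions use randomization and long learning phases. The corresponding questions for deterministic controllers and for finite horizons are left open.
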